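# A Short Proof of Convergence for Truncated Dynamic Programs

Claude

*Autonomous unpublished manuscript*

Whitt (1979) approximated a monotone contraction dynamic program by solving it on a subset of the states, with a fixed terminal function elsewhere. We give a short proof of his theorem that the approximate return functions converge pointwise as the subsets increase to the whole state space. The terminal function must lie in an order interval preserved by the return operators. These operators must be sequentially continuous on the interval under pointwise convergence, uniformly over policies in the case of the optimal return. The proof shows that the supremum $D$ of the weighted limiting errors satisfies $D\le cD$, where $c<1$ is the contraction modulus. The state space need not be countable. Whitt's two-sided bounds are also derived, from a single comparison lemma.

**1. Introduction and summary.** In [9], Whitt extended the truncation method of Fox (1971), working in the operator model of Denardo (1967). Our purpose is to simplify the proof of his pointwise convergence theorem, Theorem 10 of [9], which we take as the main result. We also prove the bounds in his Theorems 1 and 3 and the monotone limits in his Theorems 4 and 5.

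The obstacle is that the operators contract in a supremum metric, while the approximations in general converge only pointwise. We separate the two effects. Let $D$ be the supremum over states of the weighted limiting error, and move each approximation toward the true return by at most $D$. The moved functions converge pointwise, so continuity applies to them. The displacement is uniformly at most $D$, so contraction applies to it. One triangle inequality then gives $D\le cD$.

The model is described in §2. The bounds are in §3; their original proofs are already short, and the gain is that one lemma replaces several iteration arguments. The main proof is in §4 and does not depend on §3. The hypotheses are examined in §5.

Three other methods for such limit theorems are known to us.

- Whitt uses compactness to extract subsequences and identifies each cluster point as a fixed point. For a recent argument of this type, see Keehan and Royset (2025).
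- One can prove convergence for every finite horizon by induction and then interchange two limits, as Saldi, Yüksel and Linder (2017) do for Markov decision processes.
- One can use monotonicity to show that the upper and lower limits are a subsolution and a supersolution, and then apply a comparison theorem, as in Barles and Souganidis (1991); compare the approximating sequences of Sennott (1999).

The third method is the closest to ours. Our proof needs no subsequences, finite-horizon problems or comparison theorem, and it makes no use of monotonicity. Continuity is invoked once, at the true return function.

The ingredients are familiar. The displacement is soft thresholding, as in Donoho and Johnstone (1994), and it is the usual way to show that $\limsup|x_k|$ is the distance from a bounded sequence to the null sequences. Inequalities of the form $D\le cD$ are routine for contractions; for a single Markov chain, Fatou's lemma supplies one. We have not found thresholding used for this theorem. Our account of Fox's paper relies on [9].

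**2. The operator model.** Let $S$ be a nonempty set of states, let $A_s$ be a nonempty set of actions for each $s\in S$, and let $\Delta=\prod_s A_s$ be the set of policies. Fix $\alpha:S\to(0,\infty)$ and $\beta:S\to\mathbb R$, and put

$$d(x,y)=\sup_{s\in S}\alpha(s)|x(s)-y(s)|,\qquad V=\{v\in\mathbb R^S: d(v,\beta)<\infty\}.$$

Then $(V,d)$ is complete. A real-valued local income function $h$ defines operators $H_\delta v(s)=h(s,\delta(s),v)$. We assume that there are constants $K_1,K_2$ and $0<c<1$ such that, for all $\delta\in\Delta$ and $x,y\in V$:

(B) $d(H_\delta x,\beta)\le K_1+K_2\,d(x,\beta)$;

(M) $x\le y$ implies $H_\delta x\le H_\delta y$;

(C) $d(H_\delta x,H_\delta y)\le c\,d(x,y)$.

These properties pass to $Fv=\sup_\delta H_\delta v$. We use Banach's theorem in the following form: a contraction of a nonempty complete metric space has a unique fixed point, which lies in every nonempty closed invariant set. The fixed point of $H_\delta$ is the return $v_\delta$. The fixed point of $F$ is the optimal return $f=\sup_\delta v_\delta$; this fact, due to Denardo, is reproved in §3.

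To treat $H_\delta$ and $F$ together, let $T:V\to V$ be any map satisfying (C), with fixed point $u$. For $A\subseteq S$ and $w\in V$, the *truncated operator* sends $v$ to the function equal to $Tv$ on $A$ and to $w$ off $A$. It also satisfies (C). Its fixed point $u_A^w$ is the unique solution in $V$ of

$$x=Tx\ \text{ on }A,\qquad x=w\ \text{ off }A. \tag{2.1}$$

Whitt's operator also resets its argument to $w$ off $A$, which leads to the same equations.

Fix sets $S_1\subseteq S_2\subseteq\cdots$ with union $S$. For $A=S_k$, we write the solution of (2.1) as $u_k$ in general, as $v_{k\delta}$ when $T=H_\delta$, and as $f_k$ when $T=F$. Superscripts $-$ and $+$ indicate that $w$ is a given function $e\in V$ or $g\in V$, respectively.

**3. Two-sided bounds.** In this section $T$ also satisfies (M). We begin with a form of the standard maximum principle.

**LEMMA 1.** *Let $x,y\in V$. Suppose that $x(s)\le Tx(s)$ and $Ty(s)\le y(s)$ at every state where $x(s)>y(s)$. Then $x\le y$.*

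PROOF. Put $z=\min(x,y)$ and $D=d(x,z)$. Where $x>y$, we have

$$0<x-z=x-y\le Tx-Ty\le Tx-Tz\le cD/\alpha .$$

Elsewhere $x=z$. Thus $D\le cD$, so $x=z$. ∎

REMARK. Let $u$ be the fixed point of $F$. Since $H_\delta u\le u$, the lemma gives $v_\delta\le u$. Given $\epsilon>0$, choose $\delta$ state by state so that $d(H_\delta u,u)\le\epsilon$. Then $d(v_\delta,u)\le c\,d(v_\delta,u)+\epsilon$. Hence $u=\sup_\delta v_\delta$. The same argument in the truncated model gives $f_k=\sup_\delta v_{k\delta}$.

**THEOREM 1.** *Let $e,g\in V$ and $A\subseteq B\subseteq S$.*

(a) *If $e\le u\le g$, then $u_A^e\le u\le u_A^g$.*

(b) *If $Tg\le g$, then $u\le u_B^g\le u_A^g\le g$. If $e\le Te$, then $e\le u_A^e\le u_B^e\le u$.*

PROOF. (a) Apply Lemma 1 to the pairs $(u_A^e,u)$ and $(u,u_A^g)$. In each pair the desired inequality holds off $A$, and both functions satisfy $x=Tx$ on $A$.

(b) The lemma applied to $(u_B^g,g)$ gives $u_B^g\le g$, and likewise $u_A^g\le g$. Thus $u_B^g\le u_A^g$ off $A$. Both functions satisfy $x=Tx$ on $A$, so the lemma extends this inequality to all of $S$. Using the sets $B\subseteq S$ in place of $A\subseteq B$ gives $u=u_S^g\le u_B^g$. For the lower bounds, use the pairs $(e,u_B^e)$ and $(u_A^e,u_B^e)$ in the same way. ∎

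Part (a) with $T=F$ is Theorem 1 of [9]. The hypothesis of Whitt's Theorem 3 is

$$H_\delta g\le g\ \text{ for all }\delta,\qquad \Delta_e:=\{\delta: e\le H_\delta e\}\neq\emptyset. \tag{3.1}$$

It implies $Fg\le g$ and $e\le Fe$. Put $f_e=\sup_{\delta\in\Delta_e}v_\delta$ and $f_{ek}^-=\sup_{\delta\in\Delta_e}v_{k\delta}^-$. Applying part (b) to $H_\delta$ and $F$, and taking suprema over $\Delta_e$, gives that theorem:

**COROLLARY 1.** *Under (3.1), for $j\le k$,*

$$v_\delta\le v_{k\delta}^+\le v_{j\delta}^+\le g\quad(\delta\in\Delta),\qquad e\le v_{j\delta}^-\le v_{k\delta}^-\le v_\delta\quad(\delta\in\Delta_e),$$

$$e\le f_j^-\le f_k^-\le f\le f_k^+\le f_j^+\le g,\qquad e\le f_{ej}^-\le f_{ek}^-\le f_e\le f.$$

**4. Convergence.** All limits of functions in this section are pointwise. Let

$$V_0=\{v\in V:\gamma_1\le v\le\gamma_2\},$$

where $\gamma_1,\gamma_2:S\to[-\infty,\infty]$. In particular, $V_0=V$ is allowed.

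**THEOREM 2.** *Let $T:V\to V$ satisfy (C) and map $V_0$ into itself, and let $w\in V_0$. Suppose that*

$$Tz_k\to u\quad\text{whenever } z_k\in V_0,\ \ z_k\to u\ \text{ and }\ \sup_k d(z_k,u)<\infty. \tag{4.1}$$

*Then $u_k\to u$. If $(u_k)$ is nondecreasing, or nonincreasing, then (4.1) is needed only for sequences that are monotone in the same direction.*

PROOF. The set $V_0$ is nonempty, closed, and invariant under $T$ and its truncations, so it contains $u$ and every $u_k$. By (2.1) and (C), $d(u_k,u)\le\max\{c\,d(u_k,u),\,d(w,u)\}$, whence $d(u_k,u)\le d(w,u)$. Therefore

$$D=\sup_{s\in S}\ \alpha(s)\limsup_{k\to\infty}|u_k(s)-u(s)|$$

is finite.

Let $z_k(s)$ be the point nearest to $u(s)$ in the interval $[u_k(s)-D/\alpha(s),\ u_k(s)+D/\alpha(s)]$. Then $d(u_k,z_k)\le D$ and, by the definition of $D$,

$$|z_k(s)-u(s)|=\max\{0,\ |u_k(s)-u(s)|-D/\alpha(s)\}\to0 .$$

Since $z_k(s)$ lies between $u(s)$ and $u_k(s)$, we have $z_k\in V_0$ and $d(z_k,u)\le d(w,u)$. So $Tz_k\to u$ by (4.1).

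Fix $s$. For large $k$ we have $s\in S_k$, so $u_k(s)=Tu_k(s)$ and

$$|u_k(s)-u(s)|\le|Tu_k(s)-Tz_k(s)|+|Tz_k(s)-u(s)|\le cD/\alpha(s)+o(1).$$

Hence $D\le cD$, and $D=0$.

For the last assertion, note that $z_k(s)$ is a nondecreasing function of $u_k(s)$, the same function for every $k$. ∎

The next statement is Theorem 10 of [9], without its assumption that $S$ is countable. The condition $w\in V_0$ is implicit there; see §5.

**COROLLARY 2.** *Let $w\in V_0$.*

(a) *Suppose that $H_\delta$ maps $V_0$ into itself, and that $h(s,\delta(s),v_n)\to h(s,\delta(s),v)$ for each $s$ whenever $v_n\to v$ in $V_0$. Then $v_{k\delta}\to v_\delta$.*

(b) *Suppose that these conditions hold for all $\delta$, and that for each state and each such sequence the convergence is uniform in $\delta$. Then $f_k\to f$.*

PROOF. For (a), take $T=H_\delta$. For (b), take $T=F$. This operator maps $V_0$ into itself, so $f\in V_0$, and (4.1) follows from

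$$|Fz_k(s)-f(s)|\le\sup_\delta|H_\delta z_k(s)-H_\delta f(s)|\to0 .\qquad∎$$

The same theorem gives the monotone limits. Call $\delta$ *monotonically continuous* if $H_\delta v_n\to H_\delta v$ whenever $v_n\to v$ monotonically in $V$.

**COROLLARY 3.** *Assume (3.1).*

(a) *If $\delta$ is monotonically continuous, then $v_{k\delta}^+\downarrow v_\delta$. If also $\delta\in\Delta_e$, then $v_{k\delta}^-\uparrow v_\delta$.*

(b) *If every policy in $\Delta_e$ is monotonically continuous, then $f_{ek}^-\uparrow f_e$. If every policy in $\Delta$ is, then $f_k^-\uparrow f$.*

(c) *If every policy is monotonically continuous, each $A_s$ is a compact topological space, and $h(s,\cdot,v)$ is continuous for all $s$ and $v$, then $f_k^+\downarrow f$.*

PROOF. The sequences are monotone by Corollary 1, so we may use the last assertion of Theorem 2 with $V_0=V$. Part (a) is immediate.

The first claim in (b) follows from (a) by interchanging the suprema over $k$ and $\delta$. For the second, if $z_k\uparrow f$, then $Fz_k\uparrow\sup_\delta\sup_k H_\delta z_k=Ff=f$.

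For (c), if $z_k\downarrow f$, then $h(s,a,z_k)\downarrow h(s,a,f)$ for each $a\in A_s$. Dini's theorem says that monotone convergence of continuous functions to a continuous limit on a compact space is uniform. Hence $Fz_k(s)\to Ff(s)=f(s)$. ∎

REMARK. Parts (a) and (b) contain Theorems 4 and 5 of [9]. Part (c) is the conclusion about $f$ that Whitt reaches by combining his Theorems 6 and 7, also with Dini's theorem. We bypass the intermediate assertion of uniformity in $\delta$ and do not reprove it. Nor do we treat the norm estimates in his Theorems 2, 8 and 9.

**5. Closing remarks.** (1) Whitt's proof uses $w\in V_0$ when it asserts that $v_{k\delta}\in V_0$, and the condition cannot be dropped. Take $S=\{1,2,\dots\}$, $S_k=\{1,\dots,k\}$, $\alpha=1$, $\beta=0$, and a single policy with $H_\delta v(s)=c\limsup_j v(j)$. Then $v_\delta=0$, and the other hypotheses hold with $V_0=\{0\}$. But $w=1$ gives $v_{k\delta}=c$ on $S_k$.

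(2) Suppose that the sets $S_k$ are finite and $T$ satisfies (M) and (C). Then (4.1) with $V_0=V$ is necessary, as well as sufficient, for $u_k\to u$ to hold for every $w\in V$.

To see this, let $z_j\to u$ with $d(z_j,u)\le r$, and take $w=u+r/\alpha$. Then $u_k\ge u$ by Theorem 1(a). Fix $k$ and $\epsilon>0$. For large $j$ we have $z_j\le u_k+\epsilon/\alpha$: on $S_k$ by finiteness, and off $S_k$ because $z_j\le w$. By (M) and (C), $Tz_j\le u_k+c\epsilon/\alpha$ on $S_k$. Letting $j\to\infty$, then $\epsilon\to0$, then $k\to\infty$ gives $\limsup_j Tz_j\le u$. The choice $w=u-r/\alpha$ gives $\liminf_j Tz_j\ge u$ in the same way.
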